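\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ovl}{\overline}

\begin{document}

\title{\bf Confidence Sequences of Prescribed Length\\ from a Randomized Inclusion Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-sided confidence sequence is usually built by giving half of the error probability to each side. We show that, when the lengths of the intervals are prescribed, this loss can be avoided in finite samples, without normality or symmetry. The tool is a randomized inclusion principle. It gives a necessary and sufficient condition for the existence of a confidence sequence of prescribed lengths for any real parameter of any i.i.d.\ model. For the mean of a bounded random variable and any concave boundary, we obtain nested intervals whose two-sided error probability is at most the one-sided crossing probability of Brownian motion. This bound is asymptotically the best possible. We also treat relative errors and lengths adapted to the variance.
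\end{abstract}

\section{Introduction}

A confidence sequence is a sequence of intervals which cover a parameter at all sample sizes simultaneously \cite{DR}. Chen \cite{Chen} used such sequences to design estimation procedures with rigorous confidence levels. His \emph{inclusion principle} says that an interval of the required form may be reported as soon as it includes the current member of a controlling confidence sequence. The cost of the procedure is thus decided by how short the controlling intervals are sure to be.

The controlling sequences of \cite{Chen} join a lower and an upper limit, each of which errs with probability at most $\delta/2$. The same division occurs in later work, either through Bonferroni's inequality or through a mixture which puts half of its mass on each sign \cite{Howard,WSR}. For a fixed sample size and a normal mean, the division is unavoidable. For a confidence sequence the matter is less clear. The lower bounds of Farrell \cite{Farrell} and of Duchi and Haque \cite{DH} show that an iterated logarithm must appear in the lengths, but they do not determine which confidence levels are compatible with given lengths. In this paper we answer that question by a general criterion, and then use the criterion to remove the division.

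We work in the following setting. Let $\mathscr P$ be a family of distributions and let $\theta=\theta(P)$ be a real parameter. The information at stage $k$ is summarized by a statistic $T_k$ with values in a standard Borel space. We assume that $T_1,T_2,\ldots$ is a Markov chain under every $P\in\mathscr P$, and that the conditional distribution of $T_k$ given $T_{k+1}=t$ is a kernel which does not depend on $P$. Every i.i.d.\ model has this form, with $T_k$ the unordered sample of size $k$; the kernel deletes one observation at random. In an exponential family one may take the sample sum instead.

The lengths are prescribed by increasing bijections $h_k:\R\to\R$ with $x\le h_{k+1}(x)\le h_k(x)$. At stage $k$ we must report an interval
\[
I_k=[\,l_k,\;h_k(l_k)\,],
\]
where $l_k$ depends on $T_1,\ldots,T_k$ and on independent auxiliary random numbers. The choice $h_k(x)=x+2w_k$ prescribes the half-length $w_k$. On a logarithmic scale it prescribes a relative error.

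\begin{theorem}[Randomized inclusion principle]\label{main}
Let a number $\delta(P)$ be given for each $P\in\mathscr P$. The following statements are equivalent.

\emph{(a)} The endpoints $l_k$ can be chosen so that $\Pr_P\{\theta\in I_k\text{ for all }k\}\ge1-\delta(P)$ for all $P\in\mathscr P$.

\emph{(b)} There are Borel functions $\phi_k(x,t)$ and $\psi_k(x,t)$ with values in $[0,1]$, where $\phi_k$ is non-increasing in $x$ with limit $1$ at $-\infty$ and $\psi_k$ is non-decreasing in $x$ with limit $1$ at $+\infty$, such that for all $k,x,t$ and $P$,
\begin{gather}
\E[\phi_k(x,T_k)\mid T_{k+1}=t]\le\phi_{k+1}(x,t),\qquad
\E[\psi_k(x,T_k)\mid T_{k+1}=t]\le\psi_{k+1}(x,t),\label{c1}\\
\phi_k(x,t)+\psi_k(y,t)\ge1\qquad\text{whenever }y>h_k(x),\label{c2}\\
\E_P[\phi_k(\theta,T_k)+\psi_k(\theta,T_k)]\le\delta(P).\label{c3}
\end{gather}
Under \emph{(b)}, the Updating Rule of Section \ref{rule} gives almost surely nested intervals satisfying \emph{(a)}.
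\end{theorem}

The proof is in Appendix \ref{appmain}. Condition (\ref{c1}) says that $\phi_k$ and $\psi_k$ are reverse supermartingales. Their ordinary use is to reject a parameter value when one of them reaches $1$. To be sure that $x$ and $y$ are not both retained, one then needs the \emph{maximum} of $\phi_k(x,t)$ and $\psi_k(y,t)$ to be $1$. Theorem \ref{main} asks only that their \emph{sum} be at least $1$. This pooling of the evidence against two different values recovers the factor $2$.

Several ingredients have appeared before. Huber \cite{Huber19} halved the Chernoff bound at a single sample size by adding noise to the estimator. Ramdas and Manole \cite{RM} improved Markov's inequality by a random threshold, and used reverse martingales to build confidence sequences in \cite{MR}. Rounding the two sides of a constraint such as (\ref{c2}) with thresholds $R$ and $1-R$ is a standard device for bipartite vertex covers; see \cite{WW}. What we add is a way to update the threshold so that the gain holds at all sample sizes at once. Ramdas et al.\ \cite{RRLK} characterized admissible confidence sequences by forward martingales, one parameter value at a time. A prescribed length ties different parameter values together, and so is a different constraint. For one fixed sample size, intervals for bounded means with finite-sample coverage and asymptotically optimal length are given in \cite{AM,MTR}.

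Section 2 describes the construction and applies it to absolute and relative errors. Section 3 brings in the sample variance and shows that the results on absolute errors are asymptotically optimal. Section 4 concludes, and all proofs are collected in the Appendices.

We write $\ovl X_n$ for the mean of $X_1,\ldots,X_n$, and $\ovl V_n=\frac1n\sum_{i=1}^n(X_i-\ovl X_n)^2$. The letters $W$ and $B$ denote standard Brownian motions, $\Phi$ is the standard normal distribution function, and $\delta\in(0,1)$. For a positive continuous function $g$ on $(0,\infty)$, the \emph{one-sided} crossing probability is
\[
\pi(g)=\Pr\{W_t>g(t)\text{ for some }t>0\}.
\]
If $g$ is concave, then $g(t)/t$ is non-increasing.

\section{Confidence Sequences with Analytic Lengths}

\subsection{The Updating Rule}\label{rule}

Let $\phi_k,\psi_k$ be as in Theorem \ref{main}(b). Given a threshold $R_k\in(0,1)$, define the controlling limits
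\begin{equation}\label{limits}
L_k=\sup\{x:\phi_k(x,T_k)>1-R_k\},\qquad U_k=\inf\{y:\psi_k(y,T_k)\ge R_k\}.
\end{equation}
The rule keeps $l_k\le L_k$ and $U_k\le h_k(l_k)$, so that $I_k$ includes the controlling interval. Each new threshold is the conditional rank of the previous interval. Let $D_1,D_2,\ldots$ be independent uniform random variables on $(0,1)$.

\medskip
\noindent{\bf Updating Rule}: Put $R_1=D_1$, and let $l_1$ be the point of $[h_1^{-1}(U_1),L_1]$ nearest to $0$. On observing $T_{k+1}=t$, let $F$ be the conditional distribution function of $l_k$ given $T_{k+1}=t$, and put
\[
R_{k+1}=F(l_k-)+D_{k+1}\,[F(l_k)-F(l_k-)],\qquad
l_{k+1}=\max\{l_k,\;h_{k+1}^{-1}(U_{k+1})\}.
\]

The function $F$ does not depend on $P$. If $\psi_{k+1}$ is continuous in $x$, then $F_k(x,t)=\Pr\{l_k\le x\mid T_k=t\}$ satisfies
\[
F(x)=\E[F_k(x,T_k)\mid T_{k+1}=t],\qquad F_{k+1}(x,t)=\min\{F(x),\;\psi_{k+1}(h_{k+1}(x),t)\}.
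\]
For $n$ Bernoulli observations, one value of $F$ is therefore found by a recursion over $O(n^2)$ states.

\subsection{Means of Bounded Random Variables}

Let $X_1,X_2,\ldots$ take values in $[0,1]$ and satisfy $\E[X_n\mid X_1,\ldots,X_{n-1}]=\mu$ for all $n$. This includes i.i.d.\ sampling.

\begin{theorem}\label{concave}
Let $g$ be a positive concave function on $(0,\infty)$ with $\pi(g)<1$. There are nested intervals $I_n$, $n\ge9$, computed from $X_1,\ldots,X_n$ and auxiliary random numbers, whose half-lengths are at most
\[
\frac{g(t)}{2t}\qquad\text{with }t=n-\sqrt{8n},
\]
and which satisfy $\Pr\{\mu\in I_n\text{ for all }n\}\ge1-\pi(g)$ for every such sequence $X_1,X_2,\ldots$
\end{theorem}

The proof is in Appendix \ref{appconcave}. The correction $\sqrt{8n}$ is the same for all boundaries and confidence levels. Every mixture boundary of Robbins and Siegmund \cite{RS} is concave, so the theorem applies to the boundaries in common use. For example, let $\rho>0$ and define $g(t)$ as the solution $x$ of
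\[
2\sqrt{\frac{\rho}{t+\rho}}\;\Phi\Big(\frac{x}{\sqrt{t+\rho}}\Big)\exp\Big(\frac{x^2}{2(t+\rho)}\Big)=\frac1\delta .
\]
This is the one-sided normal mixture boundary, and $\pi(g)=\delta$. The usual two-sided normal mixture sequence \cite{Howard} has half-length $\frac1{2n}\sqrt{(n+\rho)\ln\frac{n+\rho}{\rho\delta^2}}$. For $\delta=0.05$ and $n=8\rho$, Theorem \ref{concave} reduces the squared length by about $14\%$ at $n=10^4$, and by about $17\%$ in the limit.

For a large class of boundaries the correction is only half an observation. Let $\nu$ be a probability measure on $(0,\infty)$, and define $g_\nu(t)$ by
\begin{equation}\label{gnu}
\int\exp\Big(\frac{\lambda g_\nu(t)}{t}-\frac{\lambda^2}{2t}\Big)\,\nu(d\lambda)=\frac1\delta .
\end{equation}
This is a mixture boundary of \cite{RS} after the time inversion $W_t=tB_{1/t}$. Hence $g_\nu$ is positive and concave, and $\pi(g_\nu)=\delta$. If $\nu$ has unbounded support, then $g_\nu(t)/t\to0$ as $t\to\infty$.

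\begin{theorem}\label{mixture}
For $g=g_\nu$, the conclusion of Theorem \ref{concave} holds for all $n\ge1$ with $t=n-\frac12$.
\end{theorem}

The proof is in Appendix \ref{appmixture}. To compare with \cite{Chen}, take stage sizes $m_1,\ldots,m_s$, and give mass $1/s$ to each of the points $2m_\ell\varepsilon_\ell$, with $\varepsilon_\ell$ as below. The half-length at sample size $n$ is then at most
\[
\min_{1\le\ell\le s}\;\varepsilon_\ell\Big(\frac12+\frac{m_\ell}{2n-1}\Big),\qquad
\varepsilon_\ell=\sqrt{\frac{\ln(s/\delta)}{2m_\ell}} .
\]
Bonferroni's inequality over the stages and the two sides would give $\ln(2s/\delta)$ here.

Either theorem yields an estimation procedure in which the margin of error $\varepsilon$ may be chosen or revised while sampling.

\medskip
\noindent{\bf Stopping Rule}: Stop as soon as the half-length of $I_n$ is at most $\varepsilon$, and report the midpoint of $I_n$.

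\medskip
The probability of reporting a value farther than $\varepsilon$ from $\mu$ is at most $\pi(g)$.

\subsection{Relative Errors for Poisson, Geometric and Bounded Variables}

Let $T_1<T_2<\cdots$ be the arrival times of a Poisson process of rate $\mu$. Such a process can be generated in each of the relative error problems of \cite{Chen}. For Poisson counts of mean $\mu$, scatter $X_n$ points uniformly in $(n-1,n)$. For variables in $[0,1]$ of mean $\mu>0$, give each observation an independent standard exponential duration, and record an arrival at its end with probability $X_n$. This device is due to Huber \cite{Huber17}. For geometric variables of mean $1/\mu$, let $T_k-T_{k-1}$ be a sum of $X_k$ independent standard exponential variables.

\begin{theorem}\label{relative}
Let $\nu$ be a probability measure on $(0,\infty)$, and let $k_0$ be an integer with $\nu((0,k_0))>0$. For $k\ge k_0$, define $w_k$ by
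\[
\int_{(0,k)}\frac{e^{\lambda w_k}\,\Gamma(k)}{\sqrt{\Gamma(k-\lambda)\Gamma(k+\lambda)}}\,\nu(d\lambda)=\frac1\delta .
\]
There are randomized estimators $\widehat\mu_k$, based on $T_1,\ldots,T_k$, such that for every $\mu>0$,
\[
\Pr\{e^{-w_k}\le\widehat\mu_k/\mu\le e^{w_k}\text{ for all }k\ge k_0\}\ge1-\delta .
\]
\end{theorem}

The proof is in Appendix \ref{apprelative}. The threshold is again $1/\delta$ instead of $2/\delta$, although the two tails of $\ln T_k$ are different.

\section{Use of the Sample Variance and Optimality}

In this section the observations are i.i.d.\ in $[0,1]$, with mean $\mu$ and variance $\sigma^2$.

\subsection{Lengths Adapted to the Variance}

Let $\eta\in(0,1)$. Take a pilot sample of size $n_0\ge2$, let $S^2$ be its unbiased sample variance, and put
\[
v=S^2+\sqrt{\frac{2\ln(1/\eta)}{n_0}},\qquad\gamma(u)=v\,(e^u-1-u).
\]
Let $X_1,X_2,\ldots$ be the observations which follow the pilot sample.

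\begin{theorem}\label{variance}
Let $\nu$ be a probability measure on $(0,\infty)$. For $n\ge n_0$, define $w_n$ by
\[
\int\exp\Big\{\frac{\lambda w_n}{\sqrt v}-\big(n-\tfrac12\big)\,\gamma\Big(\frac{\lambda}{(n-\frac12)\sqrt v}\Big)\Big\}\,\nu(d\lambda)=\frac1\delta .
\]
There are randomized nested intervals $I_n$ of half-length $w_n$ such that, for every distribution on $[0,1]$,
\[
\Pr\{\mu\in I_n\text{ for all }n\ge n_0\}\ge1-\delta-3\eta .
\]
Now let $m\to\infty$. Take $n_0=\lceil\sqrt m\rceil$ and $\eta=1/m$, replace $\delta$ by $\delta-3\eta$, and replace $\nu$ by its image under $\lambda\mapsto\lambda\sqrt m$. Then the coverage is at least $1-\delta$ for every $m>3/\delta$. If $\sigma>0$ and $n/m\to t\in(0,\infty)$, then $\sqrt m\,w_n\to\sigma g_\nu(t)/t$ in probability.
\end{theorem}

The proof is in Appendix \ref{appmixture}. In the last assertion, $g_\nu$ is defined by the original $\nu$ and $\delta$, and the pilot sample is a vanishing fraction of the data.

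\subsection{A Matching Lower Bound}

The next result applies to all confidence sequences, whatever their centers, and allows random lengths.

\begin{theorem}\label{lower}
Let $g$ be positive and concave, and let $P$ be a distribution on $[0,1]$ with variance $\sigma^2>0$. For each large $m$, let $(I_{m,n})_n$ be a possibly randomized confidence sequence for the mean, with coverage at least $1-\delta$ under every distribution on $[0,1]$. Suppose that under $P$, for each $t>0$, the half-length of $I_{m,\lfloor mt\rfloor}$ is at most
\[
\frac{\sigma}{\sqrt m}\Big(\frac{g(t)}t+o_P(1)\Big).
\]
Then $\delta\ge\pi(g)$.
\end{theorem}

The proof, which combines Le Cam's third lemma with a symmetry argument, is in Appendix \ref{applower}. The boundary $\sqrt m\,g(t/m)$ has the same crossing probability as $g$. Hence Theorems \ref{concave} and \ref{mixture} attain the lower bound when $P$ is the fair coin. For the boundaries $g_\nu$, Theorem \ref{variance} attains it at every non-degenerate $P$ simultaneously.

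\section{Conclusion}

With a suitably randomized controlling sequence, the inclusion principle attains every confidence level that is possible for prescribed lengths. For bounded means it gives finite-sample two-sided coverage at the one-sided Brownian error probability, which is asymptotically optimal.

The results have limits. The intervals are randomized and need not be centered at the sample mean. The gain concerns the length that is guaranteed; on a particular path, the running intersection of a classical sequence may be shorter. The rule behind Theorem \ref{variance} averages over subsamples, and we have no fast algorithm for it. Finally, we do not know whether the term $\sqrt{8n}$ in Theorem \ref{concave} can be replaced by a constant for all concave boundaries.

\appendix

\section{Proof of Theorem \ref{main}}\label{appmain}

We first reduce to nested intervals.

\begin{lemma}\label{nest}
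Given intervals $I_k=[l_k,h_k(l_k)]$, there are nested intervals $I'_k=[l'_k,h_k(l'_k)]$, with $l'_k$ a function of $l_1,\ldots,l_k$, such that $I'_k\supseteq I_1\cap\cdots\cap I_k$.
\end{lemma}

\begin{proof}
Put $l'_1=l_1$, and let $l'_k$ be the point of $[\,l'_{k-1},\,h_k^{-1}(h_{k-1}(l'_{k-1}))\,]$ nearest to $l_k$. Then $I'_k\subseteq I'_{k-1}$. If $l'_k>l_k$, then $I'_k$ has the lower endpoint of $I'_{k-1}$ and an upper endpoint above that of $I_k$. If $l'_k<l_k$, it has the upper endpoint of $I'_{k-1}$ and a lower endpoint below that of $I_k$. In all cases $I'_k\supseteq I'_{k-1}\cap I_k$.
\end{proof}

Conditional probabilities given $T_k=t$ are computed by running the backward kernels from $t$, with independent auxiliary random numbers. They are thus defined for every $t$ and do not depend on $P$. By the Markov property, for every Borel set $A$,
\begin{equation}\label{tower}
\Pr\{l_k\in A\mid T_{k+1}=t\}=\E\big[\Pr\{l_k\in A\mid T_k\}\bigm|T_{k+1}=t\big].
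\end{equation}

\emph{(a) implies (b).} By Lemma \ref{nest} we may assume that the intervals are nested. Put
\[
\phi_k(x,t)=\Pr\{l_k>x\mid T_k=t\},\qquad\psi_k(y,t)=\Pr\{h_k(l_k)<y\mid T_k=t\}.
\]
These functions have the required monotonicity and limits. Nestedness and (\ref{tower}) give (\ref{c1}). If $y>h_k(x)$, then $l_k>x$ or $h_k(l_k)<y$, which gives (\ref{c2}). The left side of (\ref{c3}) equals $\Pr_P\{\theta\notin I_k\}$.

\emph{(b) implies (a).} The limit conditions give $L_k>-\infty$ and $U_k<\infty$. If $x>L_k$, then $\phi_k(x,T_k)\le1-R_k$, so (\ref{c2}) gives $\psi_k(y,T_k)\ge R_k$ for all $y>h_k(x)$. With the convention $h_k(\pm\infty)=\pm\infty$, it follows that
\begin{equation}\label{fits}
U_k\le h_k(L_k).
\end{equation}
In particular $l_1$ is well defined.

We claim that, given $T_k=t$, the threshold $R_k$ is uniform on $(0,1)$ and almost surely
\begin{equation}\label{incl}
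l_k\le L_k,\qquad U_k\le h_k(l_k).
\end{equation}
By (\ref{limits}), $L_k>x$ implies $\phi_k(x,T_k)>1-R_k$, and $U_k<y$ implies $\psi_k(y,T_k)\ge R_k$. So the claim at stage $k$ implies that, for all $x,y,t$,
\begin{equation}\label{tails}
\Pr\{l_k>x\mid T_k=t\}\le\phi_k(x,t),\qquad\Pr\{h_k(l_k)<y\mid T_k=t\}\le\psi_k(y,t).
\end{equation}

The claim holds for $k=1$. Assume it for $k$, and condition on $T_{k+1}=t$. From (\ref{tails}), (\ref{tower}) and (\ref{c1}), the distribution function $F$ of the Updating Rule satisfies
\begin{equation}\label{Fbounds}
1-F(x)\le\phi_{k+1}(x,t)\quad\text{for all }x,\qquad F(x)\le\psi_{k+1}(y,t)\quad\text{for }y>h_k(x).
\end{equation}
By the standard properties of the randomized probability integral transform \cite{Rusch}, $R_{k+1}$ is uniform and $l_k=\inf\{x:F(x)\ge R_{k+1}\}$ almost surely. For $x<l_k$ we therefore have $F(x)<R_{k+1}$, and so $\phi_{k+1}(x,t)>1-R_{k+1}$ by (\ref{Fbounds}). For $y>h_k(l_k)$, (\ref{Fbounds}) gives $\psi_{k+1}(y,t)\ge F(l_k)\ge R_{k+1}$. Hence
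\begin{equation}\label{old}
l_k\le L_{k+1},\qquad U_{k+1}\le h_k(l_k).
\end{equation}
That is, the old interval includes the new controlling interval. By (\ref{fits}) and (\ref{old}),
\[
l_k\le l_{k+1}\le L_{k+1},\qquad
U_{k+1}\le h_{k+1}(l_{k+1})=\max\{h_{k+1}(l_k),U_{k+1}\}\le h_k(l_k).
\]
This proves the claim for $k+1$ and shows that $I_{k+1}\subseteq I_k$.

Since the intervals are nested, $\Pr_P\{\theta\notin I_k\text{ for some }k\}=\lim_k\Pr_P\{\theta\notin I_k\}$. By (\ref{tails}) and (\ref{c3}), this is at most $\delta(P)$. \qed

\medskip
The following special case is used for Theorems \ref{concave}, \ref{mixture} and \ref{variance}.

\begin{lemma}\label{convex}
Let $Y_k$ be a real function of $T_k$, and let $w_k$ be positive and non-increasing. Let $H_k:\R\to[0,\infty)$ be convex, non-decreasing and non-constant, with $H_k(w_k)=1$. Let a Borel set of values of each $T_k$ be called bad. Suppose that for both signs, all $z$, and all $t$ which are not bad,
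\begin{equation}\label{step}
\E[H_k(z\pm(Y_k-Y_{k+1}))\mid T_{k+1}=t]\le H_{k+1}(z).
\end{equation}
Then there are nested intervals of half-length $w_k$ whose error probability under each $P$ is at most
\[
\sup_k\tfrac12\E_P[H_k(Y_k-\theta)+H_k(\theta-Y_k)]+2\Pr\nolimits_P\{\text{some }T_k\text{ is bad}\}.
\]
\end{lemma}

\begin{proof}
Let $N_k=\Pr\{T_j\text{ is bad for some }j\le k\mid T_k\}$, and put
\[
\phi_k(x,T_k)=\min\{1,\tfrac12H_k(Y_k-x)+N_k\},\qquad\psi_k(y,T_k)=\min\{1,\tfrac12H_k(y-Y_k)+N_k\}.
\]
The limit conditions hold because $H_k(z)\to\infty$ as $z\to\infty$. If $t$ is bad, the right sides in (\ref{c1}) equal $1$. Otherwise (\ref{c1}) follows from (\ref{step}), the inequality $\E[N_k\mid T_{k+1}]\le N_{k+1}$ and the concavity of $\min\{1,\cdot\}$. If $y>x+2w_k$, then convexity gives
\[
\tfrac12H_k(Y_k-x)+\tfrac12H_k(y-Y_k)\ge H_k\big(\tfrac{y-x}2\big)\ge1,
\]
which implies (\ref{c2}). Now apply Theorem \ref{main}.
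\end{proof}

\section{Proof of Theorem \ref{concave}}\label{appconcave}

Two lemmas are required. The first compares binomial and normal variables in the convex order. Its proof is the one-dimensional argument behind Caffarelli's contraction theorem \cite{Caff}.

\begin{lemma}\label{binomial}
Let $S$ be binomial with parameters $m$ and $p$, let $G$ be standard normal, and let $\tau^2=(m+1)/4$. Then $\E f(S-mp)\le\E f(\tau G)$ for every convex function $f$.
\end{lemma}

\begin{proof}
Both variables have mean zero, so it suffices to take $f(x)=(x-c)_+$. Write $\{S-mp>c\}=\{S\ge j\}$, and let $u_0$ be the probability of this event. The cases $u_0=0$ and $u_0=1$ are immediate, so assume $1\le j\le m$ and $0<p<1$. Put $K(u)=\tau\,\Phi'(\Phi^{-1}(u))$. Then
\[
\E(S-mp-c)_+=\E[(S-mp)\mathbf 1_{\{S\ge j\}}]-cu_0,
\]
while
\[
\E(\tau G-c)_+\ge\E[(\tau G-c)\mathbf 1_{\{G>\Phi^{-1}(1-u_0)\}}]=K(u_0)-cu_0 .
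\]
Keep $j$ fixed, and regard $A=\Pr\{S\ge j\}$ as a function of $\ln\frac p{1-p}$. It increases from $0$ to $1$, and
\[
A'=\E[(S-mp)\mathbf 1_{\{S\ge j\}}]=j\binom mj p^j(1-p)^{m+1-j},\qquad(\ln A')''=-(m+1)p(1-p)\ge-\tau^2 .
\]
It remains to show that $J=A'\circ A^{-1}$ satisfies $J\le K$ on $(0,1)$. Both functions tend to $0$ at the endpoints. Moreover $JJ''=(\ln A')''\circ A^{-1}\ge-\tau^2$ and $KK''=-\tau^2$. At a positive maximum of $J-K$ we would have $J''\ge-\tau^2/J>-\tau^2/K=K''$, which is impossible.
\end{proof}

The second lemma continues the Brownian crossing probability beyond a concave boundary as a convex function.

\begin{lemma}\label{potential}
Let $b$ be positive and concave on $(0,\infty)$, and let $\pi_0=\Pr\{B_s>b(s)\text{ for some }s>0\}$. Let $s_1>s_2>\cdots>0$. There are convex non-decreasing functions $Q_k:\R\to[0,\infty)$ such that
\begin{equation}\label{Q}
Q_k(b(s_k))=1,\qquad\E Q_k(z+B_{s_k-s_{k+1}})\le Q_{k+1}(z),\qquad\E Q_k(B_{s_k})\le\pi_0 .
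\end{equation}
\end{lemma}

\begin{proof}
A positive concave function on $(0,\infty)$ is non-decreasing. Suppose first that $b$ is smooth on $[0,\infty)$, that $b(0)>0$, and that $b'(s)=\beta>0$ for all $s\ge s^*$. For $z\le b(s)$ and $y\ge0$, put
\[
q(s,z)=\Pr\{z+B_r\ge b(s+r)\text{ for some }r\ge0\},\qquad u(s,y)=q(s,b(s)-y).
\]
For $s\ge s^*$ we have $u(s,y)=e^{-2\beta y}$. Consider the problem
\[
u_s+b'(s)u_y+\tfrac12u_{yy}=0,\qquad u(s,0)=1,\qquad u(s^*+1,y)=e^{-2\beta y}.
\]
Its coefficients are smooth, and its terminal value is a stationary solution near $s=s^*+1$. So the compatibility conditions of all orders hold, and there is a solution which is smooth up to $y=0$ and bounded together with its derivatives \cite[Chapter IV, \S5]{LSU}. By It\^o's formula this solution is the function $u$ above. Thus $q$ is smooth up to the boundary and $q_s+\frac12q_{zz}=0$.

Since $b$ is non-decreasing, $q$ is non-increasing in $s$. Hence $q_{zz}\ge0$. Since $b$ is concave, $b(s+r)-b(s)$ is non-increasing in $s$ and is at most $b'(s)r$. Hence $u$ is non-decreasing in $s$ and $u(s,y)\ge e^{-2b'(s)y}$. It follows that the slope
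\[
\kappa(s)=q_z(s,b(s))=\lim_{y\downarrow0}\frac{1-u(s,y)}y
\]
is non-increasing, with $0\le\kappa(s)\le2b'(s)\le2b(s)/s$.

Extend $q$ to $z>b(s)$ by $q(s,z)=1+\kappa(s)(z-b(s))$. The extended function is convex and non-decreasing in $z$, with Lipschitz constant at most $2b(s)/s$. It is continuously differentiable across the boundary, because $q(s,b(s))=1$ gives $q_s=-\kappa b'$ there. Off the boundary $q_{zz}$ is bounded, and above the boundary
\[
q_s+\tfrac12q_{zz}=\kappa'(s)(z-b(s))-\kappa(s)b'(s)\le0 .
\]
So $q_s+\frac12q_{zz}\le0$ in the sense of distributions. By mollification and It\^o's formula, $q(s+r,z+B_r)$ is a non-negative supermartingale in $r$. Therefore $Q_k=q(s_k,\cdot)$ satisfies (\ref{Q}) with $q(0,0)$ in place of $\pi_0$.

For general $b$, take the minimum of tangent lines to $b$ at the first $j$ points of a dense sequence in $(0,\infty)$. Add $(1+s)/j$, and smooth the corners so slightly that the resulting concave function $b_j$ changes by less than $1/(2j)$. Then $b_j$ is of the type just treated, $b_j>b$, and $b_j\to b$ pointwise. The associated functions satisfy $q_j(0,0)\le\pi_0$. For each $k$, the functions $q_j(s_k,\cdot)$ are uniformly Lipschitz and equal $1$ at $b_j(s_k)$. Along a diagonal subsequence they converge locally uniformly for every $k$. By Fatou's lemma the limits satisfy (\ref{Q}).
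\end{proof}

We can now prove the theorem. Replace each $X_n$ by the indicator that a new uniform random number is less than $X_n$. Given the earlier indicators, this indicator has mean $\mu$. So we may assume that the observations are i.i.d.\ Bernoulli variables. For $k\ge1$, put
\[
n_k=\frac{(k+1)(k+2)}2,\qquad t_k=\frac{k(k+1)}2,\qquad s_k=\frac1{t_k},\qquad T_k=Y_k=\ovl X_{n_k}.
\]
With $m=n_{k+1}-n_k=k+2$, we have
\begin{equation}\label{grid}
\frac{m+1}{n_k^2}=\frac{4(k+3)}{(k+1)^2(k+2)^2}\le\frac4{k(k+1)(k+2)}=s_k-s_{k+1},\qquad\frac{n_k+1}{n_k^2}\le s_k .
\end{equation}
The function $b(s)=s\,g(1/s)$ is positive and concave, and time inversion shows that $\pi_0=\pi(g)$. Take $Q_k$ from Lemma \ref{potential}, and put $H_k(z)=Q_k(2z)$ and $w_k=g(t_k)/(2t_k)$. Then $H_k(w_k)=1$, and $H_k$ is non-constant because $\pi(g)<1$.

Given $T_{k+1}=p$, we have $Y_k-Y_{k+1}=(mp-S')/n_k$, where $S'$ is the sum of $m$ draws without replacement from a zero-one population of mean $p$. The expectation of a convex function of $S'$ is at most its value for draws with replacement \cite[Theorem 4]{Hoeffding}. By Lemma \ref{binomial} and (\ref{grid}), each of $\pm2(Y_k-Y_{k+1})$ is thus conditionally dominated by $B_{s_k-s_{k+1}}$ in the convex order. With (\ref{Q}), this gives (\ref{step}) for all $t$. In the same way $\pm2(Y_k-\mu)$ is dominated by $B_{s_k}$, so that $\E H_k(\pm(Y_k-\mu))\le\pi(g)$.

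Lemma \ref{convex}, with no bad values, now gives nested intervals of half-length $w_k$ and error probability at most $\pi(g)$. Report the $k$-th interval for $n_k\le n<n_{k+1}$. For such $n$ we have $n-t_k\le2(k+1)\le\sqrt{8n}$. Since $g(t)/t$ is non-increasing, the half-length is as stated. \qed

\section{Proofs of Theorems \ref{mixture} and \ref{variance}}\label{appmixture}

We treat the two results together. For Theorem \ref{mixture}, pass to Bernoulli variables as in Appendix \ref{appconcave}, and put $T_n=\ovl X_n$, $v=\frac14$ and $\gamma(u)=u^2/8$. No value of $T_n$ is bad. For Theorem \ref{variance}, condition on the pilot sample, let $T_n$ be the unordered sample for $n\ge n_0$, and call $T_n$ bad if $\ovl V_n>v$. In both cases put $Y_n=\ovl X_n$ and
\[
\Psi_n(\lambda)=\big(n-\tfrac12\big)\,\gamma\Big(\frac{\lambda}{n-\frac12}\Big),\qquad
H_n(z)=\delta\int\exp\Big\{\frac{\lambda z}{\sqrt v}-\Psi_n\Big(\frac{\lambda}{\sqrt v}\Big)\Big\}\,\nu(d\lambda).
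\]
The function $\gamma$ is a power series with non-negative coefficients, beginning with $u^2$. For $j\ge2$, Jensen's inequality gives
\[
\big(n-\tfrac12\big)^{1-j}-\big(n+\tfrac12\big)^{1-j}=(j-1)\int_{n-1/2}^{n+1/2}x^{-j}\,dx\ge n^{-j}.
\]
Comparing coefficients, we obtain for $\lambda\ge0$
\begin{equation}\label{Psi}
\Psi_n(\lambda)-\Psi_{n+1}(\lambda)\ge\gamma(\lambda/n),\qquad\Psi_n(\lambda)\ge n\,\gamma(\lambda/n).
\end{equation}
The function $H_n$ is finite, convex, increasing and unbounded, with $H_n(0)<1$ and $H_n\le H_{n+1}$. So the solution $w_n$ of $H_n(w_n)=1$ is positive and non-increasing in $n$. In the case of Theorem \ref{mixture}, (\ref{gnu}) shows that $w_n=g_\nu(t)/(2t)$ with $t=n-\frac12$.

Any random variable $X$ in $[0,1]$ with variance at most $v$ satisfies
\begin{equation}\label{mgf}
\ln\E e^{\pm u(X-\E X)}\le\gamma(u),\qquad u\ge0 .
\end{equation}
This is Hoeffding's lemma \cite{Hoeffding} in the first case and Bennett's bound \cite{Bennett} in the second. Now $Y_n-Y_{n+1}=(\ovl X_{n+1}-X_{n+1})/n$. Given $T_{n+1}$, the observation $X_{n+1}$ is a uniform draw from the sample, with mean $\ovl X_{n+1}$ and variance $\ovl V_{n+1}$. If $T_{n+1}$ is not bad, then (\ref{mgf}) and the first part of (\ref{Psi}) give (\ref{step}). If $\sigma^2\le v$, then (\ref{mgf}) and the second part give $\E H_n(\pm(\ovl X_n-\mu))\le\delta$. Theorem \ref{mixture} now follows from Lemma \ref{convex}.

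For Theorem \ref{variance}, let $d=\sqrt{\ln(1/\eta)/(2n_0)}$, so that $v=S^2+2d$. The statistic $S^2$ is a $U$-statistic of order two with kernel in $[0,\frac12]$. By \cite[Section 5]{Hoeffding},
\[
\Pr\{S^2<\sigma^2-d\}\le\exp(-8\lfloor n_0/2\rfloor d^2)\le\eta .
\]
Outside this event, $v\ge\sigma^2+d$. Also $\ovl V_n\le\frac1n\sum_{i\le n}(X_i-\mu)^2$, and the right side is a reverse martingale with mean $\sigma^2$. Doob's maximal inequality, applied to its exponential, and Hoeffding's lemma then give
\[
\Pr\{\ovl V_n>v\text{ for some }n\ge n_0\}\le e^{-2n_0d^2}=\eta .
\]
By Lemma \ref{convex}, the total error probability is at most $\eta+\delta+2\eta$.

For the last assertion, note that $v\to\sigma^2$ in probability. In terms of the original $\nu$ and $\delta$,
\[
H_n\big(z\sqrt{v/m}\big)=(\delta-3\eta)\int\exp\big\{\lambda z-\Psi_n(\lambda\sqrt{m/v})\big\}\,\nu(d\lambda).
\]
The quantity $\Psi_n(\lambda\sqrt{m/v})$ is at least $\lambda^2m/(2n)$, and it tends to $\lambda^2/(2t)$ as $v\to\sigma^2$ and $n/m\to t$. By bounded convergence, the displayed expression tends in probability to $\delta\int e^{\lambda z-\lambda^2/(2t)}\nu(d\lambda)$. This limit is strictly increasing in $z$ and equals $1$ at $z=g_\nu(t)/t$. Hence $\sqrt{m/v}\,w_n\to g_\nu(t)/t$ in probability. \qed

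\section{Proof of Theorem \ref{relative}}\label{apprelative}

Given $T_{k+1}$, the ratio $T_k/T_{k+1}$ has density $ku^{k-1}$ on $(0,1)$, whatever the value of $\mu$. For $\lambda>-k$, put
\[
M_k(\lambda,x)=(e^xT_k)^\lambda\,\frac{\Gamma(k)}{\Gamma(k+\lambda)} .
\]
Then $\E[M_k(\lambda,x)\mid T_{k+1}]=M_{k+1}(\lambda,x)$ and $\E M_k(\lambda,\ln\mu)=1$. Take $\theta=\ln\mu$, $h_k(x)=x+2w_k$ and
\[
\phi_k(x,T_k)=\min\Big\{1,\frac\delta2\int_{(0,k)}M_k(-\lambda,x)\,\nu(d\lambda)\Big\},\qquad
\psi_k(y,T_k)=\min\Big\{1,\frac\delta2\int_{(0,k)}M_k(\lambda,y)\,\nu(d\lambda)\Big\}.
\]
For $k\ge k_0$ these functions have the required monotonicity and limits, and they satisfy (\ref{c3}). They satisfy (\ref{c1}) by Jensen's inequality, because the range of integration grows with $k$.

Let $r_k(\lambda)=\Gamma(k)/\sqrt{\Gamma(k-\lambda)\Gamma(k+\lambda)}$. The inequality between arithmetic and geometric means gives
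\[
\tfrac12M_k(-\lambda,x)+\tfrac12M_k(\lambda,y)\ge e^{\lambda(y-x)/2}\,r_k(\lambda).
\]
The right side does not involve $T_k$, and integrating over $\lambda$ proves (\ref{c2}). Finally, $r_k\le1$ by the log-convexity of $\Gamma$, and $r_{k+1}(\lambda)/r_k(\lambda)=k/\sqrt{k^2-\lambda^2}\ge1$. So $w_k$ is positive and non-increasing. Apply Theorem \ref{main} and put $\widehat\mu_k=\exp(l_k+w_k)$. \qed

\section{Proof of Theorem \ref{lower}}\label{applower}

Fix $0<t_1<\cdots<t_K$ and $\epsilon>0$, and put $w_k=g(t_k)/t_k+\epsilon$. Let $\mu$ be the mean of $P$. Let $c_{m,k}$ be the midpoint of $I_{m,\lfloor mt_k\rfloor}$, taken as $0$ if this interval is empty or unbounded. Put
\[
C_{m,k}=\frac{\sqrt m\,(c_{m,k}-\mu)}\sigma,\qquad S_{m,k}=\frac1{\sigma\sqrt m}\sum_{i\le mt_k}(X_i-\mu).
\]
Regard $C_{m,k}$ as an element of $[-\infty,\infty]$. Along a subsequence, the law of $(C_{m,k},S_{m,k})_{k\le K}$ under $P$ converges to the law $\mathbb Q$ of a vector $(C_k,W_{t_k})_{k\le K}$. Let $\mathscr F_k$ be generated by $(C_j,W_{t_j})_{j\le k}$. Independence is preserved by weak limits, so the increments of $W$ after $t_k$ are independent of $\mathscr F_k$.

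For $\xi\in\R$ and large $m$, the function $1+\xi(x-\mu)/(\sigma\sqrt m)$ is the $P$-density of a distribution on $[0,1]$ with mean $\mu+\xi\sigma/\sqrt m$. The log-likelihood ratio of the first $\lfloor mt_K\rfloor$ observations is $\xi S_{m,K}-\xi^2t_K/2+o_P(1)$. By contiguity, the assumed bounds on the half-lengths also hold under these distributions. By Le Cam's third lemma \cite[Chapter 6]{vdV}, the limit law under them is $d\mathbb Q_\xi=\exp(\xi W_{t_K}-\xi^2t_K/2)\,d\mathbb Q$. The coverage assumption and the portmanteau theorem give
\[
\mathbb Q_\xi\{|C_k-\xi|\le w_k\text{ for all }k\}\ge1-\delta\qquad\text{for every }\xi .
\]
This remains true if infinite values of $C_k$ are replaced by $0$. By Lemma \ref{nest}, we may also assume that the intervals $[C_k-w_k,C_k+w_k]$ are nested, with $C_k$ still $\mathscr F_k$-measurable.

Give $\xi$ the prior distribution $N(0,1/a)$, and put $s_k=1/(a+t_k)$. Given $\mathscr F_k$, the parameter $\xi$ is normal with mean $s_kW_{t_k}$ and variance $s_k$, and the later increments of $W$ are those of a Brownian motion with drift $\xi$. Put $Z_j=s_jW_{t_j}-\xi$. It follows that $(Z_j)_{j\ge k}$ is independent of $\mathscr F_k$ and is distributed as $(B_{s_j})_{j\ge k}$. Define
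\[
A_k^\pm=\{\pm Z_k>w_k,\ \pm Z_j\le w_j\text{ for }k<j\le K\},\qquad E_k=\{C_k\ge s_kW_{t_k}\}.
\]
The events $A_k^+$ and $A_k^-$ have the same probability and are independent of $E_k$. On $A_k^+\cap E_k$ the $k$-th interval lies above $\xi$, and on $A_k^-\setminus E_k$ it lies below $\xi$. A nested sequence cannot err in both directions, so these $2K$ events are disjoint. Therefore
\[
\delta\ge\sum_{k=1}^K\Pr\{A_k^+\}=\Pr\{B_{s_k}>w_k\text{ for some }k\}.
\]
Let $a\to0$ and $\epsilon\to0$. By Fatou's lemma, $\delta\ge\Pr\{t_kB_{1/t_k}>g(t_k)\text{ for some }k\}$. Finally let the grid increase to a dense subset of $(0,\infty)$. Since $g$ is continuous and $tB_{1/t}$ is a Brownian motion, we obtain $\delta\ge\pi(g)$. \qed

\end{document}
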